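\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cd}{\overset{\mathcal D}{\longrightarrow}}

\title{A Frequency-Domain Nonstationarity Statistic under Heavy Tails:\\ Limit Laws and a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the innovations of a fractional process have heavy tails, the boundary between stationarity and nonstationarity moves away from $d=1/2$. We study the ratio of the periodogram to its average over epochs, for which Ould Haye and Philippe obtained a weighted $\chi^2$ limit under four finite moments. We prove that this limit holds if and only if the innovations are in the domain of attraction of the normal law. For innovations attracted to a stable law of index $\alpha<2$, the statistic converges, with the same normalization, to a sum of ratios of stable integrals. Replacing the average by a rank gives a consistent test of nonstationarity that requires neither $d$ nor $\alpha$.
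\end{abstract}

\section{Introduction}

Whether a persistent series is stationary depends on its tails as well as on its memory. With innovations of tail index $\alpha\in(1,2]$, a fractional process with memory parameter $d$ is stationary for $d<1-1/\alpha$ and nonstationary for $d>1-1/\alpha$. A procedure calibrated at $d=1/2$ is therefore calibrated at the wrong point when $\alpha<2$.

\medskip
Gromykov et al.\ (2018) proposed to compare the periodogram of a sample with the periodograms of its epochs. Theorem 1 of Ould Haye and Philippe (2025) states that the resulting statistic converges to a weighted sum of $\chi^2(1)$ variables for $-1/2<d<3/2$, provided the innovations have four finite moments. Ould Haye and Philippe (2026) study further statistics under the same moment assumption. Under infinite variance, the closest results concern other self-normalized quantities. For independent data, Logan et al.\ (1973) obtained the stable-case limits of Student's statistic, and Gin\'e et al.\ (1997) characterized its asymptotic normality. For linear processes in the normal domain of attraction, Juodis and Ra\v ckauskas (2007) treated sums normalized by blocks under short memory, and Peligrad and Sang (2012) treated long memory. Kl\"uppelberg and Mikosch (1993) studied the self-normalized periodogram of short-memory stable processes. Basse-O'Connor et al.\ (2017) found the limits of power variations of L\'evy driven moving averages. The uniformly marked jumps in our denominator are the analogue of those in their Theorem 1.1(i).

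\medskip
Here we remove the fourth moment assumption and determine what replaces it. Theorem \ref{T1} gives the limit of the statistic for innovations attracted to a stable law of index $\alpha\in(0,2]$. For $\alpha>1$ it covers $-1/\alpha<d<2-1/\alpha$, and the case $\alpha=2$ contains the theorem of Ould Haye and Philippe (2025). Theorem \ref{T2} is a converse, in which no regular variation is assumed: the weighted $\chi^2$ limit forces attraction to the normal law. Theorem \ref{T3} describes the different behaviour for $d\le-1/\alpha$, including the endpoint $d=-1/2$ under finite variance. We then consider the problem
\[
H_0:\ d\ge 1-1/\alpha\quad\text{(nonstationary)},\qquad H_1:\ d<1-1/\alpha\quad\text{(stationary)},
\]
with $\alpha\in(1,2]$ unknown. For $\alpha<2$ the existing test has asymptotic size one, and we give a modification with the correct level.

\medskip
To define the statistic, let $n=m\ell$ and cut $X_1,\ldots,X_n$ into $m$ epochs of length $\ell$. With $\lambda_j=2\pi j/n$ and $\lambda_j'=2\pi j/\ell$, put
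\[
I_n(\lambda_j)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{\ii t\lambda_j}\Big|^2,\qquad
I_{n,h}(\lambda'_j)=\frac1{2\pi\ell}\Big|\sum_{t=(h-1)\ell+1}^{h\ell}X_te^{\ii t\lambda'_j}\Big|^2,
\]
and, for fixed $s\ge1$,
\begin{equation}\label{Q}
Q_{n,m}(s,d)=m^{-2d}\sum_{j=1}^s\frac{I_n(\lambda_j)}{\frac1m\sum_{h=1}^mI_{n,h}(\lambda_j')}.
\end{equation}
A term with zero denominator is set to zero. Limits are taken along any sequence with $m\to\infty$ and $\ell\to\infty$, with no condition on their relative growth. The letters $C,c$ denote constants that may change from line to line.

Section \ref{S2} gives the limit theorems and reduces them to lemmas. Section \ref{S3} deals with the test. The lemmas are proved in Section \ref{S4}.

\section{Main Results}\label{S2}

Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d.\ and nondegenerate, and let $Y_t=\sum_{k\ge0}a_k\epsilon_{t-k}$. Throughout we impose the usual sufficient condition for this series to converge.
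\begin{itemize}
\item[(A)] For some $p\in(0,2)$, $\E|\epsilon_1|^p<\infty$ and $\sum_k|a_k|^p<\infty$. Moreover, either $\epsilon_1$ is symmetric, or $p>1$ and $\E\epsilon_1=0$.
\end{itemize}
The filter has memory $d_0\in(-1,1)$ if, for some $c\ne0$,
\[
\begin{array}{ll}
\sum_k|a_k|<\infty\ \text{ and }\ \sum_ka_k\ne0,&\text{when }d_0=0,\\[3pt]
a_k\sim ck^{d_0-1},&\text{when }d_0>0,\\[3pt]
a_k\sim ck^{d_0-1}\ \text{ and }\ \sum_ka_k=0,&\text{when }d_0<0.
\end{array}
\]
We call $(X_t)$ an $I(0)$ process with memory parameter $d=d_0$ if $X_t=Y_t$, and an $I(1)$ process with memory parameter $d=d_0+1$ if $X_t-X_{t-1}=Y_t$. Every process considered by Ould Haye and Philippe (2025) is of this form. Put $\psi_k=a_k$ in the $I(0)$ case and $\psi_k=a_0+\cdots+a_k$ in the $I(1)$ case, with $a_k=\psi_k=0$ for $k<0$. In all cases, summation gives
\begin{equation}\label{Ak}
A_k:=\psi_0+\cdots+\psi_k\sim\kappa k^d\qquad\text{for some }\kappa\ne0.
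\end{equation}

Write $\epsilon_1\in DA(\alpha)$ if $\epsilon_1$ is in the domain of attraction of a stable law of index $\alpha$, and let
\[
K(x)=\E\min(\epsilon_1^2/x^2,1).
\]
We use the following classical facts (Feller, 1971, Section XVII.5). If $\epsilon_1\in DA(\alpha)$, then $K$ is regularly varying with index $-\alpha$, and the solution $b_n$ of $nK(b_n)=1$ is regularly varying with index $1/\alpha$. Under (A),
\begin{equation}\label{L}
b_n^{-1}(\epsilon_1+\cdots+\epsilon_n)\cd L,
\end{equation}
where $L$ is strictly $\alpha$-stable, and standard normal if $\alpha=2$. Also, $\epsilon_1\in DA(2)$ if and only if $P(|\epsilon_1|>x)=o(K(x))$. The attraction is called \emph{normal} if $x^\alpha K(x)$ has a finite positive limit. For $\alpha=2$ this means finite variance.

The limits involve the kernels
\begin{equation}\label{g}
g_j(x)=F_j(1-x)-F_j(-x),\qquad
F_j(y)=y^d-2\pi\ii j\int_0^yt^de^{-2\pi\ii j(y-t)}dt\quad(y>0),
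\end{equation}
with $F_j(y)=0$ for $y\le0$. Since $g_j(x)\sim(1-x)^d$ as $x\uparrow1$, no $g_j$ vanishes almost everywhere.

Let $L$ be any infinitely divisible variable, with Gaussian variance $\sigma^2$ and L\'evy measure $\nu$. Let $M$ be the independently scattered random measure on $\R\times(0,1]$ such that $M(B)$ has the law, at time $|B|$, of the L\'evy process generated by $L$. The positions and sizes $(x_k,v_k,z_k)$ of its atoms form a Poisson process $\Pi$ with intensity $dx\,dv\,\nu(dz)$. Its quadratic variation is $[M](B)=\sigma^2|B|+\sum_{(x_k,v_k)\in B}z_k^2$. Define
\[
Z(f)=\int_{\R\times(0,1]}f(x)\,M(dx,dv),\qquad
V(f)=\int_{(0,1]^2}\sum_{h\in\mathbb Z}|f(v+h)|^2\,[M](dx,dv).
\]
The coordinate $x$ records the position of an innovation in the sample, and $v$ its position within its epoch.

Finally, for $-1/2<d<3/2$, let $\Sigma(d)$ be the Gram matrix in $L^2(\R)$ of $\mathrm{Re}\,g_1,\ldots,\mathrm{Re}\,g_s$, $\mathrm{Im}\,g_1,\ldots,\mathrm{Im}\,g_s$. Let $D$ be diagonal with $D_{jj}=D_{s+j,s+j}=\|g_j\|_2^2$, and set
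\begin{equation}\label{chi}
Q(s,d)=\sum_{i=1}^{2s}\zeta_i(d)Q_i,
\end{equation}
where the $\zeta_i(d)$ are the eigenvalues of $\Sigma(d)D^{-1}$ and the $Q_i$ are independent $\chi^2(1)$ variables. Under finite variance, Lemma \ref{kernel} below shows that $\Sigma(d)$ is proportional to the limiting covariance matrix of the cosine and sine transforms. Thus \eqref{chi} is the limit of Ould Haye and Philippe (2025).

\begin{thm}\label{T1}
Let $(X_t)$ be $I(0)$ or $I(1)$, with $\epsilon_1\in DA(\alpha)$, $p<\alpha\le2$ and $d>-1/\alpha$. Let $M$ be generated by the limit $L$ in \eqref{L}. Then $0<V(g_j)<\infty$ almost surely, and
\begin{equation}\label{lim}
Q_{n,m}(s,d)\cd\sum_{j=1}^s\frac{|Z(g_j)|^2}{V(g_j)}.
\end{equation}
If $\alpha=2$, the limit is $Q(s,d)$, whether or not $\epsilon_1$ has finite variance.
\end{thm}

For centred innovations with $\alpha>1$, condition (A) holds with some $p<\alpha$ exactly when $d_0<1-1/\alpha$. The theorem then covers the whole range $-1/\alpha<d<2-1/\alpha$. For $\alpha<2$ the denominators remain random in the limit:
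\[
V(g_j)=\sum_{0<x_k\le1}z_k^2\sum_{h\in\mathbb Z}|g_j(v_k+h)|^2 .
\]

\begin{proof}
Put
\[
Z_n(f)=\frac1{b_n}\sum_{u\in\mathbb Z}f(u/n)\epsilon_u,\qquad
V_n(f)=\sum_{h=0}^{m-1}\Big|\frac1{b_n}\sum_{u\in\mathbb Z}f(u/\ell-h)\epsilon_u\Big|^2.
\]
By Lemma \ref{kernel} below, whatever the value of $b_n>0$,
\begin{equation}\label{ratio}
Q_{n,m}(s,d)=\sum_{j=1}^s\frac{|Z_n(g_{n,j})|^2}{V_n(g_{\ell,j})}.
\end{equation}
Choose $q>\alpha$ with $qd>-1$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $x_0$ such that $K(b/c)\le C(c^p+c^q)K(b)$ whenever $b\ge x_0$ and $b/c\ge x_0$. If $b/c<x_0\le b$, then $K(b/c)\le1=K(b/c_0)/K(x_0)$ with $c_0=b/x_0<c$, so the inequality persists with a larger $C$. Hence, for large $n$,
\begin{equation}\label{P}
nK(b_n/c)\le C(c^p+c^q)\qquad\text{for all }c>0.
\end{equation}
Lemma \ref{joint} now gives the joint convergence of the numerators and denominators in \eqref{ratio}. We have $V(g_j)>0$ almost surely, because $g_j\neq0$ and either $\sigma>0$ or $\nu$ is infinite. This proves \eqref{lim}. If $\alpha=2$, then $M$ is Gaussian white noise and $V(g_j)=\|g_j\|_2^2$. Diagonalizing the quadratic form gives \eqref{chi}. It remains to establish the next three lemmas, none of which assumes a domain of attraction.
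\end{proof}

\begin{lem}\label{kernel}
For $N>s$ and $1\le j\le s$ there is a function $g_{N,j}$, constant on each interval $((u-1)/N,u/N]$ and zero on $(1,\infty)$, such that for every $t_0\ge0$
\[
\sum_{t=1}^NX_{t_0+t}e^{2\pi\ii jt/N}=\kappa N^d\sum_ug_{N,j}\Big(\frac{u-t_0}N\Big)\epsilon_u .
\]
Moreover, $\int|g_{N,j}-g_j|^r\to0$ and $g_j\in L^r(\R)$ for every $r\ge p$ with $rd>-1$.
\end{lem}

Write $\rho(f)=\int_\R(|f|^p+|f|^q)$ and $f^{(N)}(x)=f(\lceil Nx\rceil/N)$.

\begin{lem}\label{bound}
Suppose that \eqref{P} holds with some $q\ge p$. For complex numbers $c_u$ with $\sum_u|c_u|^p<\infty$,
\begin{equation}\label{ineq}
\E\min\Big(\Big|b_n^{-1}\sum_uc_u\epsilon_u\Big|^2,1\Big)\le\frac Cn\sum_u(|c_u|^p+|c_u|^q).
\end{equation}
Consequently $\E\min(|Z_n(f)|^2,1)\le C\rho(f^{(n)})$ and $\E\min(V_n(f),1)\le C\rho(f^{(\ell)})$.
\end{lem}

\begin{lem}\label{joint}
Suppose that, along a sequence of pairs $(m,\ell)$, some constants $b_n$ satisfy \eqref{L} with an infinitely divisible $L$, and \eqref{P} with $q\ge p$ and $qd>-1$. Then $Z(g_j)$ and $V(g_j)$ are well defined and finite, and
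\[
\big(Z_n(g_{n,j}),V_n(g_{\ell,j})\big)_{j\le s}\cd\big(Z(g_j),V(g_j)\big)_{j\le s}.
\]
The convergence of $(Z_n(g_{n,j}))_{j\le s}$ alone does not require a factorization $n=m\ell$.
\end{lem}

We next show that the condition found for the weighted $\chi^2$ limit cannot be weakened.

\begin{thm}\label{T2}
Let $(X_t)$ be $I(0)$ or $I(1)$ with $-1/2<d<3/2$, and fix $s\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $Q_{n,m}(s,d)\cd Q(s,d)$ along every sequence with $m,\ell\to\infty$.
\item[(b)] The same holds along one sequence with $m_i,\ell_i\to\infty$ and $\sup_in_{i+1}/n_i<\infty$.
\item[(c)] $\epsilon_1\in DA(2)$, that is, $x\mapsto\E\epsilon_1^2\mathbf 1_{\{|\epsilon_1|\le x\}}$ is slowly varying.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{T1} shows that (c) implies (a), and (a) clearly implies (b). If (c) fails, the two lemmas below produce a subsequence of the sequence in (b) along which the convergence fails.
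\end{proof}

\begin{lem}\label{peaks}
Let $\epsilon_1\notin DA(2)$, $n_i\to\infty$ and $\sup_in_{i+1}/n_i<\infty$. Along a subsequence, there are constants $b_n$ satisfying \eqref{P} with $q=2$, and \eqref{L} with an infinitely divisible $L$ such that $\nu\ne0$.
\end{lem}

\begin{lem}\label{jumps}
In the setting of Lemma \ref{joint}, let $q=2$ and $\nu\ne0$. Then $Q_{n,m}(s,d)$ does not converge in distribution to $Q(s,d)$.
\end{lem}

At $d=-1/\alpha$ and below, the transforms are dominated by the innovations near the ends of the epochs. Both the normalization and the limit change. In the next statement we rescale $\epsilon_1$, which does not affect \eqref{Q}, so that $x^\alpha K(x)\to1$.

\begin{thm}\label{T3}
Let $\epsilon_1$ be in the normal domain of attraction of index $\alpha\in(1,2]$, and let $-1<d\le-1/\alpha$. Put $B_N=(\sum_{k<N}|A_k|^\alpha)^{1/\alpha}$. Then
\[
m^{2d+2/\alpha}\,\frac{B_\ell^2}{B_n^2}\,Q_{n,m}(s,d)\cd\frac{s\,(W-W')^2}{2S}.
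\]
Here $W,W',S$ are independent, $S$ has the law of $[M]((0,1]^2)$, and $W,W'$ have the law of $B_\infty^{-1}\sum_kA_k\epsilon_k$ if $d<-1/\alpha$ and the law of $L$ if $d=-1/\alpha$. In particular, under finite variance and for $d=-1/2$,
\[
\frac{\log\ell}{\log n}\,Q_{n,m}(s,-1/2)\cd s\,\chi^2(1).
\]
\end{thm}

\begin{proof}
Since $S>0$ almost surely, the first assertion follows from Lemma \ref{edge}. For the second, $S=1$, $L$ is standard normal, and $B_N^2\sim\kappa^2\log N$ by \eqref{Ak}.
\end{proof}

\begin{lem}\label{edge}
Under the assumptions of Theorem \ref{T3}, jointly in $j=1,\ldots,s$,
\[
\Big(\frac{2\pi nI_n(\lambda_j)}{B_n^2},\ \frac{2\pi\ell\sum_{h=1}^mI_{n,h}(\lambda'_j)}{m^{2/\alpha}B_\ell^2}\Big)\cd\big((W-W')^2,\ 2S\big).
\]
\end{lem}

\section{Testing Procedure}\label{S3}

\subsection{Definition of the critical region}

Assume the conditions of Theorem \ref{T1}, with $1<\alpha\le2$. If $d<1-1/\alpha$, then $\sum_k|\psi_k|^r<\infty$ for some $r\in(1,\alpha)$. Up to an additive random constant, $X_t$ is then the stationary process $\sum_k\psi_k\epsilon_{t-k}$. If $d>1-1/\alpha$, or if $d=1-1/\alpha$ and the attraction is normal, the process is $I(1)$ and $\sum_kK(1/|\psi_k|)=\infty$. Now $X_t-X_0$ is the sum of $\sum_{k<t}\psi_k\epsilon_{t-k}$ and an independent variable, so it is not tight, by symmetrization and the three-series theorem. This justifies the hypotheses stated in the introduction.

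At level $\gamma\in(0,1)$, Ould Haye and Philippe (2025) reject nonstationarity when $Q_{n,m}(s,1/2)<t_\gamma$, the $\gamma$-quantile of $Q(s,1/2)$. We use instead the rank of the full-sample periodogram among those of the epochs,
\[
P_{n,m}=\frac1m\,\#\Big\{1\le h\le m:\ m\sum_{j=1}^sI_{n,h}(\lambda'_j)\le\sum_{j=1}^sI_n(\lambda_j)\Big\},
\]
and reject $H_0$ when $P_{n,m}\le\gamma$. This is an instance of subsampling (Politis and Romano, 1994), which Jach et al.\ (2012) applied to the mean of heavy-tailed long-memory series. It works here without an estimated rate because, on the boundary, the periodogram grows linearly in the sample size for every $\alpha$.

\subsection{Asymptotic size and power}

\begin{thm}\label{T4}
Assume the conditions of Theorem \ref{T1}, with $1<\alpha\le2$.
\begin{enumerate}
\item[(i)] If $d<1/2$, then $P(Q_{n,m}(s,1/2)<t_\gamma)\to1$. For $\alpha<2$ this includes the part $1-1/\alpha\le d<1/2$ of $H_0$.
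\item[(ii)] $P_{n,m}\to0$ in probability if $d<1-1/\alpha$, and $P_{n,m}\to1$ in probability if $d>1-1/\alpha$.
\item[(iii)] If $d=1-1/\alpha$ and $b_n/b_\ell\sim m^{1/\alpha}$, then $P_{n,m}$ converges in distribution to the uniform law on $(0,1)$. The condition on $b_n$ always holds under normal attraction.
\end{enumerate}
\end{thm}

Under normal attraction the rank test is thus consistent and has asymptotic level $\gamma$, attained on the boundary for every $\alpha$ and every skewness. These statements are pointwise in the data generating process; we make no claim of uniformity or about finite samples.

\begin{proof}
Part (i) follows from Theorem \ref{T1} and $Q_{n,m}(s,1/2)=m^{2d-1}Q_{n,m}(s,d)$. For the other parts, let $\mathbf Z_n=(Z_n(g_{n,j}))_{j\le s}$, $\mathbf Z=(Z(g_j))_{j\le s}$ and
\[
\mathbf Z_{\ell,h}=\Big(b_\ell^{-1}\sum_ug_{\ell,j}(u/\ell-h+1)\epsilon_u\Big)_{j\le s}.
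\]
Let $\widehat H$ be the empirical distribution function of $\|\mathbf Z_{\ell,1}\|,\ldots,\|\mathbf Z_{\ell,m}\|$, and $H$ the distribution function of $\|\mathbf Z\|$. By Lemma \ref{kernel} and Lemma \ref{emp} below,
\[
P_{n,m}=\widehat H(r_n\|\mathbf Z_n\|)=H(r_n\|\mathbf Z_n\|)+o_P(1),\qquad r_n=m^{d-1}b_n/b_\ell .
\]
By Potter's bounds, $r_n\to0$ if $d<1-1/\alpha$ and $r_n\to\infty$ if $d>1-1/\alpha$. In case (iii), $r_n\to1$. Since $\mathbf Z_n\cd\mathbf Z$, and $H$ is continuous with $H(0)=0$, the assertions follow.
\end{proof}

\begin{lem}\label{emp}
The function $H$ is continuous on $\R$, and $\sup_x|\widehat H(x)-H(x)|\to0$ in probability.
\end{lem}

\section{Proofs of Lemmas}\label{S4}

We use the classical criterion for arrays (Kallenberg, 2002, Chapter 15) in the following form. Let $\tau(z)=\max(-1,\min(z,1))$, and let $\eta_{n,1},\ldots,\eta_{n,k_n}$ be i.i.d., with $k_n\to\infty$. Every weak limit of the row sums is infinitely divisible. The row sums converge to the law with drift $\beta$ (relative to $\tau$), Gaussian variance $\sigma^2$ and L\'evy measure $\nu$ if and only if
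\begin{equation}\label{array}
k_n\E\varphi(\eta_{n,1})\to\beta\varphi'(0)+\tfrac12\sigma^2\varphi''(0)+\int\big(\varphi(z)-\varphi'(0)\tau(z)\big)\nu(dz)
\end{equation}
for every bounded continuous $\varphi$ that is $C^2$ near $0$ and satisfies $\varphi(0)=0$. Taking $\varphi(z)=e^{\ii(az+bz^2)}-1$, we see that, for $M$ generated by this law,
\begin{equation}\label{qv}
\Big(\sum_{i\le k'_n}\eta_{n,i},\ \sum_{i\le k'_n}\eta_{n,i}^2\Big)\cd\big(M(B),[M](B)\big)\qquad\text{whenever }k_n'/k_n\to|B|.
\end{equation}

\medskip\noindent{\bf Proof of Lemma \ref{kernel}}
\begin{proof}
Let $\omega=e^{2\pi\ii j/N}$, so that $\sum_{t=1}^N\omega^t=0$. In the $I(1)$ case,
\[
X_{t_0+t}-X_{t_0}=\sum_u(\psi_{t_0+t-u}-\psi_{t_0-u})\epsilon_u .
\]
In both cases the transform therefore equals $\sum_uc_N(u-t_0)\epsilon_u$, where $c_N(u)=\sum_{t=1}^N\psi_{t-u}\omega^t$. Define $g_{N,j}(x)=c_N(\lceil Nx\rceil)/(\kappa N^d)$.

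We have $c_N(u)=\Phi_N(N-u)-\Phi_N(-u)$, where $\Phi_N(k)=0$ for $k<0$ and, by Abel summation,
\begin{equation}\label{abel}
\Phi_N(k):=\sum_{i=0}^k\psi_i\omega^{i-k}=A_k+(1-\omega)\sum_{i=0}^{k-1}A_i\omega^{i-k},\qquad k\ge0.
\end{equation}
Since $N(1-\omega)\to-2\pi\ii j$ and $d>-1$, \eqref{Ak} gives $\Phi_N(\lfloor Ny\rfloor)/(\kappa N^d)\to F_j(y)$ for $y\ne0$. Hence $g_{N,j}\to g_j$ almost everywhere. The last term in \eqref{abel} is $O(N^d)$ uniformly in $k\le2N$, so
\[
|g_{N,j}(x)|\le C(1+|x|^d+|1-x|^d),\qquad-1\le x\le1.
\]
As $rd>-1$, dominated convergence applies on $[-1,1]$.

For $x<-1$ we use
\begin{equation}\label{tail}
|c_N(u)|\le N^{d-d_0}\sum_{t=1}^N|a_{t-u}|.
\end{equation}
This is clear in the $I(0)$ case. In the $I(1)$ case it follows from $c_N(u)=\sum_{t=1}^N\omega^t\sum_{i=1}^ta_{i-u}$. If $d_0\ne0$, then \eqref{tail} gives $|g_{N,j}(x)|\le C|x|^{d_0-1}$. Condition (A) forces $p(1-d_0)>1$, so dominated convergence applies again. If $d_0=0$, put $r'=\min(r,1)$. Then $\sum_k|a_k|^{r'}<\infty$ and $(\sum_t|a_{t-u}|)^r\le C\sum_t|a_{t-u}|^{r'}$, whence
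\[
\int_{-\infty}^{-1}|g_{N,j}|^r\le\frac CN\sum_{u\le-N}\sum_{t=1}^N|a_{t-u}|^{r'}\le C\sum_{k>N}|a_k|^{r'}\to0 .
\]
By Fatou's lemma $g_j=0$ almost everywhere on $(-\infty,-1)$, and the proof is complete.
\end{proof}

\noindent{\bf Proof of Lemma \ref{bound}}
\begin{proof}
It suffices to treat finite sums with real $c_u\neq0$. Let $\eta_u=c_u\epsilon_u/b_n$ and $\delta_u=(|c_u|^p+|c_u|^q)/n$. We may assume $\sum_u\delta_u\le1$. By \eqref{P}, both $P(|\eta_u|>1)$ and $\E\tau(\eta_u)^2$ are at most $C\delta_u$. If $\epsilon_1$ is symmetric, $\E\tau(\eta_u)=0$. Otherwise $\E\eta_u=0$ and $q\ge p>1$, so
\[
|\E\tau(\eta_u)|\le\int_1^\infty P(|\eta_u|>y)\,dy\le\int_1^\infty K(b_ny/|c_u|)\,dy\le C\delta_u .
\]
The left side of \eqref{ineq} is therefore at most
\[
\sum_uP(|\eta_u|>1)+\sum_u\E\tau(\eta_u)^2+\Big(\sum_u|\E\tau(\eta_u)|\Big)^2\le C\sum_u\delta_u .
\]
The bound for $Z_n(f)$ is a special case. For $V_n(f)$, use the subadditivity of $x\mapsto\min(x,1)$. Each of the $m$ terms contributes at most $C(\ell/n)\rho(f^{(\ell)})$, and $m\ell=n$.
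\end{proof}

\noindent{\bf Proof of Lemma \ref{joint}}
\begin{proof}
We approximate the kernels by step functions, a standard device for weighted sums (see Kasahara and Maejima, 1988), and apply it on the scales $n$ and $\ell$ simultaneously.

\medskip\noindent\textbf{Step 1: step functions.}
Fix an integer $R\ge1$. Let $f$ take the value $f_k$ on $((k-1)/R,k/R]$, with finitely many $f_k\ne0$. Put
\[
\xi_i=b_n^{-1}\sum_{(i-1)\ell/R<u\le i\ell/R}\epsilon_u,\qquad i\in\mathbb Z.
\]
Since $n=m\ell$, we have exactly
\begin{equation}\label{steps}
Z_n(f)=\sum_kf_k\sum_{(k-1)m<i\le km}\xi_i,\qquad V_n(f)=\sum_{h=0}^{m-1}\Big|\sum_kf_k\xi_{k+hR}\Big|^2 .
\end{equation}
The $\xi_i$ are independent, and the law of $\xi_i$ depends only on $i$ modulo $R$. A sum of $m$ independent copies of $\xi_i$ involves $(1+o(1))n/R$ innovations. By \eqref{L} and \eqref{qv}, it converges to the law with characteristics $R^{-1}(\beta,\sigma^2,\nu)$. So \eqref{array} applies to each of these $R$ arrays, with $k_n=m$.

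For $k\in\mathbb Z$ and $1\le r\le R$, let
\[
T_{k,r}=\{i:(k-1)m<i\le km,\ i\equiv r\bmod R\},\qquad
C_{k,r}=\Big(\frac{k-1}R,\frac kR\Big]\times\Big(\frac{r-1}R,\frac rR\Big].
\]
The sets $T_{k,r}$ are disjoint and have $(1+o(1))m/R$ elements. By \eqref{qv} and independence, jointly in finitely many $(k,r)$,
\begin{equation}\label{cells}
\Big(\sum_{i\in T_{k,r}}\xi_i,\ \sum_{i\in T_{k,r}}\xi_i^2\Big)\cd\big(M(C_{k,r}),[M](C_{k,r})\big).
\end{equation}

Next we show that, for fixed $k\ne k'$,
\begin{equation}\label{cross}
\sum_{h=0}^{m-1}\xi_{k+hR}\,\xi_{k'+hR}\to0\quad\text{in probability}.
\end{equation}
Let $\bar\xi_i=a\tau(\xi_i/a)$ with $a>0$. By \eqref{array}, $|\E\bar\xi_i|+\E\bar\xi_i^2\le C_a/m$. Expand the second moment of $\sum_h\bar\xi_{k+hR}\bar\xi_{k'+hR}$. Each of the $m$ diagonal terms is $O(m^{-2})$. Every other term involves at least three distinct indices and is $O(m^{-3})$. The second moment is thus $O(1/m)$. Again by \eqref{array}, the probability that truncation alters some term is asymptotically at most $C\nu(|z|\ge a/2)$. Letting $a\to\infty$ proves \eqref{cross}.

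Now expand the square in \eqref{steps}. The off-diagonal terms vanish by \eqref{cross}. If $k\equiv r\bmod R$, then $\sum_{h=0}^{m-1}\xi_{k+hR}^2$ differs from $\sum_{k'=1}^R\sum_{i\in T_{k',r}}\xi_i^2$ by a bounded number of terms, each $o_P(1)$. Hence
\[
V_n(f)=\sum_{r=1}^R\Big(\sum_{k\equiv r}|f_k|^2\Big)\sum_{k'=1}^R\sum_{i\in T_{k',r}}\xi_i^2+o_P(1).
\]
The factor in parentheses equals $\sum_h|f(v+h)|^2$ for $v\in((r-1)/R,r/R]$. By \eqref{cells}, $(Z_n(f),V_n(f))\cd(Z(f),V(f))$, jointly for finitely many step functions with the same $R$. For $Z_n(f)$ alone no factorization of $n$ is needed, since it is a linear combination of independent normalized sums of $(1+o(1))n/R$ innovations.

\medskip\noindent\textbf{Step 2: approximation.}
For a step function $f$ we have $\rho(f^{(N)}-f)\to0$. Lemma \ref{bound} and Step 1 then give
\[
\E\min(|Z(f)|^2,1)\le C\rho(f).
\]
Step functions are dense in $L^p\cap L^q$, so $Z$ extends to this space by continuity in probability, with the same bound. This is the usual construction of the stochastic integral. Next, \eqref{P} and \eqref{array} imply
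\[
\sigma^2c^2+\int\min(c^2z^2,1)\,\nu(dz)\le C(c^p+c^q).
\]
By subadditivity and Campbell's formula, for every $f\in L^p\cap L^q$,
\[
\E\min(V(f),1)\le\int_\R\Big(\sigma^2|f(x)|^2+\int\min(z^2|f(x)|^2,1)\,\nu(dz)\Big)dx\le C\rho(f).
\]
Applying this to $cf$ with $c\to0$ shows that $V(f)<\infty$ almost surely.

Given $\delta>0$, choose step functions $f^1,\ldots,f^s$ with a common $R$ and $\rho(g_j-f^j)<\delta$. By Lemma \ref{kernel}, $\limsup_N\rho(g_{N,j}-(f^j)^{(N)})\le C\delta$. The maps $V_n^{1/2}$ and $V^{1/2}$ are seminorms, so Lemma \ref{bound} yields
\[
\limsup\Big(\E\min\big(|Z_n(g_{n,j})-Z_n(f^j)|^2,1\big)+\E\min\big(|V_n(g_{\ell,j})^{1/2}-V_n(f^j)^{1/2}|^2,1\big)\Big)\le C\delta .
\]
The same bound holds for $Z(g_j)-Z(f^j)$ and $V(g_j)^{1/2}-V(f^j)^{1/2}$. Since $\delta$ is arbitrary, the lemma follows from Step 1.
\end{proof}

\noindent{\bf Proof of Lemma \ref{peaks}}
\begin{proof}
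The scales are chosen in the manner of P\'olya peaks (Drasin and Shea, 1972). Since $\epsilon_1\notin DA(2)$, there are $t_k\to\infty$ and $\theta\in(0,1-p/2]$ with $P(|\epsilon_1|>t_k)\ge\theta K(t_k)$. The function $x^pK(x)$ is positive and continuous. It tends to zero by dominated convergence, because $x^p\min(\epsilon_1^2/x^2,1)\le|\epsilon_1|^p$. Let $y_k$ be a point where it attains its maximum on $[t_k,\infty)$.

From $x^2K(x)=2\int_0^xyP(|\epsilon_1|>y)\,dy$, the left derivative of $x^pK(x)$ is
\[
x^{p-1}\big(2P(|\epsilon_1|\ge x)-(2-p)K(x)\big).
\]
If $y_k>t_k$, it is nonnegative at $y_k$. So, whether or not $y_k=t_k$,
\begin{equation}\label{mass}
P(|\epsilon_1|\ge y_k)\ge\theta K(y_k).
\end{equation}
By maximality, $K(y_k/c)\le c^pK(y_k)$ for $c\le1$. Since $x^2K(x)$ is nondecreasing, $K(y_k/c)\le c^2K(y_k)$ for $c\ge1$.

Let $n$ be the first term of $(n_i)$ with $nK(y_k)\ge1$, and set $b_n=y_k$. The ratios $n_{i+1}/n_i$ are bounded, so $nK(b_n)\le C$. After thinning out the values of $k$, this defines a subsequence on which \eqref{P} holds with $q=2$. By \eqref{ineq},
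\[
P(|\epsilon_1+\cdots+\epsilon_n|>b_n/c)\le C(c^p+c^2),
\]
so the normalized sums are tight. Along a further subsequence they converge to an infinitely divisible law. By \eqref{mass}, $nP(|\epsilon_1|\ge b_n)\ge\theta$, and \eqref{array} gives $\nu\ne0$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{jumps}}
\begin{proof}
Suppose that $Q_{n,m}(s,d)\cd Q(s,d)$. Write $Z_j=Z(g_j)$ and $V_j=V(g_j)$.

\medskip\noindent\textbf{Case 1: $d\ne0$.}
We show that the limit would have too heavy a tail. By \eqref{ratio}, Lemma \ref{joint} and the portmanteau theorem, for $y>0$,
\begin{equation}\label{light}
P\big(V_1>0,\ |Z_1|^2>yV_1\big)\le P\big(Q(s,d)\ge y\big)\le Ce^{-cy}.
\end{equation}
Choose a compact interval $J$ with $0\notin J$ and $\nu(J)>0$. Let $G(v)=\sum_h|g_1(v+h)|^2$.

If $d\ne1$, then \eqref{g} and $(e^{2\pi\ii y}F_1(y))'=dy^{d-1}e^{2\pi\ii y}$ give, for $x<0$,
\[
\mathrm{Im}\,g_1(x)=d\int_0^{1/2}\big((t-x)^{d-1}-(t+\tfrac12-x)^{d-1}\big)\sin(2\pi t)\,dt .
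\]
This is continuous and never zero, and we take $\Lambda=[-2,-1]$. If $d=1$, then $g_1(x)=(1-e^{2\pi\ii x})/(2\pi\ii)$ on $(0,1]$ and $g_1=0$ elsewhere. In this case $G(v)\le v^2$, and we take $\Lambda=[1/4,3/4]$. In both cases, $z\,\mathrm{Im}\,g_1(x)$ has constant sign and is bounded away from zero on $B=\Lambda\times(0,1]\times J$.

By the L\'evy--It\^o decomposition, the pair
\[
Z'=Z_1-\sum_{(x,v,z)\in\Pi\cap B}zg_1(x),\qquad
V'=V_1-\sum_{(x,v,z)\in\Pi\cap B}z^2G(v)\mathbf 1_{(0,1]}(x)
\]
is independent of $\Pi\cap B$. With positive probability $\Pi$ has a point in $(3/4,1]\times\{G>0\}\times J$, and then $V'>0$. So the event $E=\{|Z'|\le a,\ 0<V'\le a\}$ has positive probability for some $a$.

Let $E_k$ be the event that $B$ contains exactly $k$ points of $\Pi$, all with $v\le1/k$. With $\mu=|\Lambda|\nu(J)$, for large $k$,
\[
P(E\cap E_k)=P(E)\,\frac{e^{-\mu}\mu^k}{k!\,k^k}\ge e^{-3k\log k}.
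\]
On $E\cap E_k$ we have $|Z_1|\ge ck-a$ and $0<V_1\le a+C$. This contradicts \eqref{light} with $y=c'k^2$, for a small $c'>0$ and $k\to\infty$.

\medskip\noindent\textbf{Case 2: $d=0$.}
Here $g_j(x)=e^{2\pi\ii jx}\mathbf 1_{(0,1]}(x)$ almost everywhere, and $Q(s,0)$ is a sum of $s$ independent standard exponential variables. Since $\int g_j=0$, the drift and the compensators disappear from the L\'evy--It\^o decomposition. Summing over the points with $0<x_k\le1$,
\[
Z_j=\sigma N_j+\lim_{\delta\to0}\sum_{|z_k|>\delta}z_ke^{2\pi\ii jx_k},\qquad V_j=V_1=\sigma^2+\sum_kz_k^2,
\]
where the $N_j$ are independent standard complex normal variables, independent of $\Pi$.

Suppose first that $\sigma=0$ and $\nu$ is finite. With positive probability there is exactly one point, and then $|Z_j|^2=V_j>0$ for all $j$. By the portmanteau theorem, $P(|Q(s,0)-s|\le\delta)$ is bounded away from zero as $\delta\to0$. This is impossible, as $Q(s,0)$ has a density.

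Otherwise $V_1>0$ almost surely, so $Q(s,0)$ has the law of $\|\mathbf Z\|^2/V_1$, where $\mathbf Z=(Z_j)_{j\le s}$. We compare moments, in the spirit of Gin\'e et al.\ (1997). If $\xi,\xi'$ are independent centred vectors in $\R^{2s}$, with covariance matrices $\frac w2I$ and $\frac{w'}2I$, then
\[
\E\|\xi+\xi'\|^4=\E\|\xi\|^4+\E\|\xi'\|^4+2s(s+1)ww'.
\]
Thus $\E\|\xi\|^4-s(s+1)w^2$ is additive over independent summands. It is zero for the Gaussian part. Given the sizes $(z_k)$, the $x_k$ are independent and uniform, and for the vector $(z_ke^{2\pi\ii jx_k})_{j\le s}$ it equals $-sz_k^4$. Fatou's lemma gives
\[
\E\frac{\|\mathbf Z\|^4}{V_1^2}\le s(s+1)-s\,\E\frac{\sum_kz_k^4}{V_1^2}<s(s+1)=\E\,Q(s,0)^2,
\]
which is again a contradiction.
\end{proof}

\noindent{\bf Proof of Lemma \ref{edge}}
\begin{proof}
We may take $1<p<\alpha$. Then \eqref{P} holds with any $q>\alpha$, as in the proof of Theorem \ref{T1}, and $b_n\sim n^{1/\alpha}$. Put $W_{N,t}=\sum_{k<N}A_k\epsilon_{t-k}$. By \eqref{Ak}, \eqref{abel} and \eqref{tail},
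\[
\sum_{t=1}^NX_{t_0+t}e^{2\pi\ii jt/N}=W_{N,t_0+N}-W_{N,t_0}+N^d\sum_ue_N(u-t_0)\epsilon_u,
\]
where $e_N(u)=0$ for $u>N$ and $|e_N(u)|\le C(1+|u|/N)^{d-1}$. Apply Lemma \ref{bound} to small multiples of $e_N$. The remainder for the full sample is $O_P(n^{d+1/\alpha})$. The Euclidean norm of the $m$ remainders for the epochs is $O_P(m^{1/\alpha}\ell^{d+1/\alpha})$. Since $N^{d+1/\alpha}=o(B_N)$, both are negligible. It remains to study
\[
\frac{W_{n,n}-W_{n,0}}{B_n}\qquad\text{and}\qquad\sum_{h=1}^m(\xi_h-\xi_{h-1})^2,\quad\text{where }\xi_h=\frac{W_{\ell,h\ell}}{m^{1/\alpha}B_\ell}.
\]

By \eqref{L} and strict stability, $\log\E e^{\ii t\epsilon_1}\sim\log\E e^{\ii tL}$ as $t\to0$. Consider real weights with $\max_u|w_{n,u}|\to0$, $\sum_u(w_{n,u})_+^\alpha\to\pi_+$ and $\sum_u(w_{n,u})_-^\alpha\to\pi_-$. Taking characteristic functions,
\begin{equation}\label{weights}
\sum_uw_{n,u}\epsilon_u\cd\pi_+^{1/\alpha}L-\pi_-^{1/\alpha}L',
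\end{equation}
where $L'$ is an independent copy of $L$.

The $\xi_h$ are i.i.d., and \eqref{weights} applies to $\sum_{h=1}^m\xi_h$ with $\pi_++\pi_-=1$. The limit has the same Gaussian variance as $L$, and the same intensity of absolute jumps. So \eqref{qv} gives $\sum_{h=1}^m\xi_h^2\cd S$. The proof of \eqref{cross}, with $R=1$, gives
\[
\sum_{h=1}^m(\xi_h-\xi_{h-1})^2=2\sum_{h=1}^m\xi_h^2+o_P(1).
\]
If $d<-1/\alpha$, then $W_{n,0}/B_n\cd W$ because $\sum_kA_k\epsilon_{-k}$ converges. If $d=-1/\alpha$, then $B_n^\alpha\sim|\kappa|^\alpha\log n$, and \eqref{weights} gives the limit $\mathrm{sign}(\kappa)L$. The sign does not affect $(W-W')^2$. The same holds for $W_{n,n}/B_n$.

To obtain independence, let $m'=\lfloor m/\log m\rfloor$. Deleting the last $m'$ terms of $\sum_{h=1}^m\xi_h^2$ changes it by $o_P(1)$, by \eqref{qv}. Deleting the terms with $k\ge m'\ell$ from $W_{n,n}$ changes it by $o_P(B_n)$, by \eqref{weights}, because $\sum_{m'\ell\le k<n}|A_k|^\alpha=o(B_n^\alpha)$. After these deletions, $W_{n,0}$, the sum of squares and $W_{n,n}$ depend on the innovations with $u\le0$, $0<u\le n-m'\ell$ and $u>n-m'\ell$, respectively. They are therefore independent.
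\end{proof}

\noindent{\bf Proof of Lemma \ref{emp}}
\begin{proof}
Regard $\mathbf Z$ and $\mathbf g=(g_j)_{j\le s}$ as $\R^{2s}$-valued. Then
\[
|\E e^{\ii\langle\theta,\mathbf Z\rangle}|=\exp\Big(-c\int|\langle\theta,\mathbf g(x)\rangle|^\alpha dx\Big).
\]
Let $E$ be the orthogonal complement of $\{\theta:\langle\theta,\mathbf g\rangle=0\text{ a.e.}\}$. We have $E\ne\{0\}$ and $\mathbf Z\in E$ almost surely, and the characteristic function is integrable on $E$. So $\mathbf Z$ has a density on $E$, and $H$ is continuous.

The $\mathbf Z_{\ell,h}$ are identically distributed, and converge in law to $\mathbf Z$ by Lemma \ref{joint}. For an integer $R\ge1$, define $\mathbf Z^R_{\ell,h}$ by replacing $g_{\ell,j}$ with $g_{\ell,j}\mathbf 1_{(-R,1]}$. These vectors are $R$-dependent in $h$. By Lemmas \ref{kernel} and \ref{bound},
\[
\limsup_{\ell\to\infty}\E\min\big(\|\mathbf Z_{\ell,1}-\mathbf Z_{\ell,1}^R\|^2,1\big)\le C\sum_{j=1}^s\rho\big(g_j\mathbf 1_{(-\infty,-R]}\big),
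\]
which tends to zero as $R\to\infty$. For a bounded Lipschitz function $\varphi$, the variance of $m^{-1}\sum_h\varphi(\|\mathbf Z^R_{\ell,h}\|)$ is $O(R/m)$. It follows that
\[
\frac1m\sum_{h=1}^m\varphi(\|\mathbf Z_{\ell,h}\|)\to\E\varphi(\|\mathbf Z\|)\quad\text{in }L^1 .
\]
Hence $\widehat H(x)\to H(x)$ in probability for every $x$. The convergence is uniform because both functions are distribution functions and $H$ is continuous.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Basse-O'Connor, A., Lachi\`eze-Rey, R., and Podolskij, M. (2017). Power variation for a class of stationary increments L\'evy driven moving averages. \emph{Ann. Probab.}, 45:4477--4528. See also arXiv:1506.06679.
\item Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Drasin, D. and Shea, D. F. (1972). P\'olya peaks and the oscillation of positive functions. \emph{Proc. Amer. Math. Soc.}, 34:403--411.
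\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley.
\item Gin\'e, E., G\"otze, F., and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.}, 25:1514--1531.
\item Gromykov, G., Ould Haye, M., and Philippe, A. (2018). A frequency-domain test for long range dependence. \emph{Stat. Inference Stoch. Process.}, 21:513--526.
\item Jach, A., McElroy, T., and Politis, D. N. (2012). Subsampling inference for the mean of heavy-tailed long-memory time series. \emph{J. Time Ser. Anal.}, 33:96--111.
\item Juodis, M. and Ra\v ckauskas, A. (2007). A central limit theorem for self-normalized sums of a linear process. \emph{Statist. Probab. Lett.}, 77:1535--1541.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd edition. Springer.
\item Kasahara, Y. and Maejima, M. (1988). Weighted sums of i.i.d.\ random variables attracted to integrals of stable processes. \emph{Probab. Theory Related Fields}, 78:75--96.
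\item Kl\"uppelberg, C. and Mikosch, T. (1993). Spectral estimates and stable processes. \emph{Stochastic Process. Appl.}, 47:323--344.
\item Logan, B. F., Mallows, C. L., Rice, S. O., and Shepp, L. A. (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.}, 1:788--809.
\item Ould Haye, M. and Philippe, A. (2025). A frequency-domain nonstationarity test for dependent data. arXiv:2510.24319.
\item Ould Haye, M. and Philippe, A. (2026). From nonstationarity to stationarity via $1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing. arXiv:2605.28339.
\item Peligrad, M. and Sang, H. (2012). Asymptotic properties of self-normalized linear processes with long memory. \emph{Econometric Theory}, 28:548--569.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.}, 22:2031--2050.
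\end{list}

\end{document}
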